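# Jointly Sparse Signal Recovery with Prior Info beyond the Single-Vector Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weighted $\ell_{2,1}$ minimization uses prior support information to recover jointly sparse signals from multiple measurement vectors (MMV). Its restricted isometry guarantees, however, match those for a single vector. We prove guarantees that improve when the dominant rows of the signal point in different directions. First, we relax the high-order condition of Chen and Ge for arbitrary weights in $[0,1]$. With unit weights, the sharp single-vector bound $\delta_{2K}<1/\sqrt2$ becomes $\delta_{2K}<0.743$ when the normalized rows have stable rank at least two, and exceeds $0.781$ for large stable rank. Second, we give a spectral condition that contains the theorem of Durgin et al. Third, for Gaussian matrices we find the first-order threshold for noiseless recovery of all signals having at most $k$ nonzero rows among the $n$ indices outside a support estimate, with those rows, once normalized, of squared operator norm at most $k/r$. If $r$, $k/r$ and $n/k$ tend to infinity and there are more than $2r$ vectors, the threshold is $k\max\{4,\,1+2\log(n/k)/\log r\}$ measurements beyond one per estimated index.**

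## I. Introduction

Many sensing systems observe one scene repeatedly, at successive times or at different wavelengths. The task is then to recover signals $x_1,\dots,x_T\in\mathbb R^N$ from

$$y_t=Ax_t+z_t,\tag{I.1}$$

where $A\in\mathbb R^{M\times N}$ is known and $z_t$ is noise. In video and hyperspectral imaging the signals often share a small support, and some *prior information* about that support is at hand.

Durgin et al. [1] proved that weighted $\ell_{2,1}$ minimization is stable and robust for this *multiple measurement vector* (MMV) problem under a restricted isometry condition. Their condition is the same for every $T$. This is unavoidable if all signals must be covered, since the $x_t$ may be copies of one vector.

In this work, we let the guarantee depend on how widely the dominant rows of $X=[x_1,\dots,x_T]$ are spread in direction. The recovery program is unchanged and needs no knowledge of these directions. We obtain a relaxed restricted isometry condition, a spectral condition, and a sharp asymptotic threshold for noiseless Gaussian measurements.

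Section II reviews earlier guarantees, and Section III sets up the problem. The results are stated in Section IV and proved in Section V. Section VI concludes.

## II. Previous Work

The restricted isometry constant $\delta_s$ is the least $\delta$ for which $(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2$ holds for all $s$-sparse $x$. For a *single measurement vector* (SMV), Cai and Zhang [2] showed that $\ell_1$ minimization recovers all $K$-sparse vectors if

$$\delta_{tK}<\sqrt{(t-1)/t},\tag{II.1}$$

and that this is sharp for $t\ge4/3$. Lower orders were settled in [3], and both thresholds were recently extended to penalized estimators [4].

Weights that encode a support estimate were analyzed in [5] and [6]. The theorem of [1] is the matrix version of [6]. The best high-order condition we know for arbitrary weights and block signals is due to Chen and Ge [7]. Low orders are treated for vectors in [8].

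Over all row-sparse signals, $\ell_{2,1}$ minimization does no better than $\ell_1$ minimization [9], [10]. Gains are known for random signals [11], and for a fixed signal and a random matrix [12]. Both analyses use the matrix of normalized rows, as we do. Other rank-aware guarantees use different algorithms [13], [14].

## III. Problem Formulation

### A. Joint Sparse MMV Signal Recovery

Write (I.1) as $Y=AX+Z$ with $\|Z\|_F\le\varepsilon$. We denote row $i$ of $X$ by $X_i$, the restriction of $X$ to the rows in $J$ by $X_J$, and the columns of $A$ in $J$ by $A_J$. For $w\in[0,1]^N$ let $\|X\|_{2,1,w}=\sum_iw_i\|X_i\|_2$. The program is

$$\min_{X'}\|X'\|_{2,1,w}\quad\text{s.t.}\quad\|Y-AX'\|_F\le\varepsilon.\tag{III.1}$$

Fix a set $S$ of $K\ge1$ indices, for instance those of the $K$ largest rows. We seek bounds

$$\|\widehat X-X\|_F\le C_0\,\varepsilon+C_1\|X_{S^c}\|_{2,1,w}\tag{III.2}$$

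for every minimizer $\widehat X$.

Let $\Omega$ have rows $X_i/\|X_i\|_2$, with zero rows where $X_i=0$. The *stable rank* of $\Omega_J$ is $\|\Omega_J\|_F^2/\|\Omega_J\|_{op}^2$. It is one for parallel rows. For independent uniform directions it is typically of order $\min(|J|,T)$ [15].

### B. Weight Vector with Prior Information

Let $0=v_0<v_1<v_2<\cdots$ list the distinct numbers among $0,1,w_1,\dots,w_N$. For $l\ge1$ put

$$S_l=\{i\in S:w_i\ge v_l\},\qquad F_l=\{i\notin S:w_i<v_l\}.$$

These are the missed indices and the false alarms at level $l$. Define

$$\kappa=\frac1{\sqrt K}\sum_l(v_l-v_{l-1})\sqrt{|S_l|+|F_l|},\qquad D=\max\Big\{K,\ \max_l\,(|S_l|+|F_l|)\Big\}.$$

This $\kappa$ is the parameter $\kappa_N$ of [1]. That paper asserts (III.2) when, for some $a>1$ with $aK$ an integer,

$$\kappa^2(1+\delta_{aK})<a(1-\delta_{(a+1)K}).\tag{III.3}$$

We read its statement as in [6], which corrects some evident misprints, and we take $(a+1)K\le N$. Chen and Ge [7] obtain (III.2) when, for some $s>D$,

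$$\delta_s<\sqrt{\frac{s-D}{s-D+K\kappa^2}}.\tag{III.4}$$

## IV. Theoretical Guarantees

Our first theorem replaces $\kappa$ in (III.4) by a smaller number. Let $\chi_r$ be the length of a standard Gaussian vector in $\mathbb R^r$, and set

$$b_r=\frac{\pi}{2r}(\mathbb E\chi_r)^2 .$$

Then $b_1=1$, $b_2=\pi^2/8$ and $b_3=4/3$. Also $b_r>1$ for $r\ge2$, and $b_r\to\pi/2$.

**Theorem 4.1.** *Choose integers $r_l\ge1$ with $\|\Omega_{S_l}\|_{op}^2\le|S_l|/r_l$, and let*

$$\kappa_X=\frac1{\sqrt K}\sum_l(v_l-v_{l-1})\sqrt{\frac{|S_l|}{b_{r_l}}+|F_l|}.$$

*Suppose that $D<s\le N$ and*

$$\delta_s<\sqrt{\frac{s-D}{s-D+K\kappa_X^2}}.$$

*Then (III.2) holds with*

$$C_0=\sqrt{\frac{2\pi}{1-\delta_s}}\Big(1+\frac{\kappa_X\sqrt K}{\eta}\Big),\qquad C_1=\frac2\eta,\qquad \eta=\sqrt{(1-\delta_s^2)(s-D)}-\delta_s\kappa_X\sqrt K .$$

*Remark 4.1.* The choice $r_l=1$ is always allowed and gives (III.4). The new condition is strictly weaker as soon as one nonempty $S_l$ admits $r_l\ge2$. With unit weights and $\|\Omega_S\|_{op}^2\le K/r$, it reads

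$$\delta_{tK}<\sqrt{\frac{t-1}{t-1+1/b_r}},$$

which exceeds the sharp bound (II.1) for every $r\ge2$. At $t=2$ the values, rounded down, are as follows.

| $r$ | $1$ | $2$ | $3$ | $r\to\infty$ |
|---|---|---|---|---|
| bound on $\delta_{2K}$ | $0.707$ | $0.743$ | $0.755$ | $0.781$ |

The constant $\delta_s$ sees only extreme eigenvalues. The next theorem uses the whole spectrum.

Fix $K<s\le N$, and let $I$ range over the sets of size $s$ that contain $S$. Let $\lambda_1(I)\ge\dots\ge\lambda_s(I)$ be the eigenvalues of $A_I^\top A_I$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $U=\operatorname{diag}(w)\Omega_S$, padded with zeros. Define

$$\gamma_j(I)=\frac{\lambda_j(I)-\lambda_{s+1-j}(I)}{2\sqrt{\lambda_j(I)\lambda_{s+1-j}(I)}},\qquad\Gamma(I)^2=\sum_{j\le\min(K,\,s-K)}\gamma_j(I)^2\sigma_j^2 .$$

**Theorem 4.2.** *Suppose that $\lambda_*=\min_I\lambda_s(I)>0$ and*

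$$\Gamma(I)<\|w_{I\setminus S}\|_2\quad\text{for every }I.\tag{IV.1}$$

*Then (III.2) holds with $C_0=2/\sqrt{\lambda_*}+2R/\eta$ and $C_1=2/\eta$, where*

$$\eta=\min_I\frac{\|w_{I\setminus S}\|_2-\Gamma(I)}{\sqrt{1+\gamma_1(I)^2}},\qquad R^2=\max_I\sum_{j\le K}\frac{\sigma_j^2}{\lambda_{s+1-j}(I)} .$$

*Remark 4.2.* Condition (III.3) implies (IV.1) with $s=(a+1)K$. Writing $\mathcal D=\sqrt{1-\delta_s}-\kappa\sqrt{(1+\delta_{aK})/a}$, we then have

$$C_0\le\frac2{\mathcal D},\qquad C_1\le\frac{2\sqrt{1+\delta_{aK}}}{\mathcal D\sqrt{aK}}.$$

Neither constant exceeds its counterpart in [1]. Moreover, (IV.1) tolerates a few very small eigenvalues when $U$ has large stable rank. It can therefore hold without any useful bound on $\delta_s$.

For the last theorem, let $\widehat S$ be a support estimate and put $n=N-|\widehat S|$. For integers $k\ge r$, let $\mathcal X(k,r)$ consist of all $X\in\mathbb R^{N\times T}$ with at most $k$ nonzero rows outside $\widehat S$ and with $\|\Omega_{\widehat S^c}\|_{op}^2\le k/r$. The rows in $\widehat S$ are arbitrary.

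**Theorem 4.3.** *Let $A$ have independent standard Gaussian entries, and let $\varepsilon=0$. Consider a sequence of problems with $r\to\infty$, $k/r\to\infty$, $n/k\to\infty$ and $T>2r$. Fix $\xi\in(0,1/2]$ and put*

$$M_*=k\max\Big\{4,\ 1+\frac{2\log(n/k)}{\log r}\Big\}.$$

*The following statements hold with probability tending to one.*

*(a) If $M\ge|\widehat S|+(1+\xi)M_*$, with weight $0$ on $\widehat S$ and $1$ elsewhere, then every $X\in\mathcal X(k,r)$ is the unique minimizer of (III.1) for $Y=AX$.*

*(b) If $M\le|\widehat S|+(1-\xi)M_*$, with any nonrandom weights that are positive outside $\widehat S$, then some $X\in\mathcal X(k,r)$ is not a minimizer for $Y=AX$.*

*Remark 4.3.* Without a restriction on the directions, every matrix needs on the order of $k\log(n/k)$ rows [16]. For $n=k^\alpha$ and $r=k^\beta$ with $0<\beta<1<\alpha$, the threshold is instead $k\max\{4,1+2(\alpha-1)/\beta\}$. When $\log(n/k)/\log r\to\infty$, we prove (a) by verifying (IV.1), so that condition loses nothing to first order there.

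*Remark 4.4.* Two examples in Section V-F mark the limits of the deterministic theorems.

1. With unit weights, the right side of (IV.1) cannot be multiplied by any constant larger than one.
2. With unit weights and any $r$ dividing $K$, recovery of a signal of stable rank $r$ can fail although $\delta_{tK}\le1-c_0/t$, for an absolute constant $c_0>0$.

Thus the gap $1-\delta_{tK}$ required in Remark 4.1 has the right order in $t$. We do not claim that $b_r$ is optimal for $r\ge2$.

## V. Proofs

### A. A Certificate by Exchange

The first lemma is a relative of the matrix Kantorovich inequalities of Bloomfield–Watson and Khatri–Rao [17]. The standard majorization facts used below are in [18].

**Lemma 5.1.** *Write $I=S\cup E$ with $E=I\setminus S$. Let $B=(A_I^\top A_I)^{-1}$, let $\Delta\succeq0$ act on $\mathbb R^E$, and put $\Psi=(B_{EE}+\Delta)^{-1}B_{EI}$. Then $\|\Psi\|_{op}\le\sqrt{1+\gamma_1^2}$. If $U$ vanishes outside the rows $S$ and has singular values $\sigma_j$, then $\|\Psi U_I\|_F\le\Gamma(I)$.*

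*Proof.* The function $\varphi(x)=(x-1)^2/(4x)$ is increasing and convex on $[1,\infty)$, and $\gamma_j^2=\varphi(\lambda_j/\lambda_{s+1-j})$. If a symmetric $Q$ has spectrum in $[\beta,\alpha]$ with $\beta>0$, then $(\alpha+\beta)y^\top Qy\ge\|Qy\|_2^2+\alpha\beta\|y\|_2^2$. Hence

$$\|Qy\|_2\|y\|_2\le\sqrt{1+\varphi(\alpha/\beta)}\;y^\top Qy.\tag{V.1}$$

For $y=\Psi p$, extended by zero to $I$, we have

$$y^\top By\le y^\top Bp\le\|By\|_2\|p\|_2.\tag{V.2}$$

Applying (V.1) to $B$ proves the first claim.

Let $\ell_1\ge\ell_2\ge\cdots$ be the nonzero singular values of the restriction of $\Psi$ to $\mathbb R^S$, with singular vectors $\Psi x_j=\ell_jy_j$. There are at most $\min(K,s-K)$ of them. All the $x_j$ and $y_j$ together are orthonormal in $\mathbb R^I$.

Let $Q_j$ be the compression of $B$ to the span of $x_j$ and $y_j$, with eigenvalues $\alpha_j\ge\beta_j$. By (V.2), $\ell_jy_j^\top By_j\le x_j^\top By_j$. Therefore $\|Q_jy_j\|_2^2\ge(1+\ell_j^2)(y_j^\top By_j)^2$, and (V.1) gives $\ell_j^2\le\varphi(\alpha_j/\beta_j)$.

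The eigenvectors of all the $Q_j$ form an orthonormal system, and $1/(u^\top Bu)\le u^\top B^{-1}u$ for unit $u$. By Ky Fan's principle, $(\alpha_j)$ is weakly majorized by $(1/\lambda_{s+1-j})$, and $(1/\beta_j)$ by $(\lambda_j)$. Rearrangement and summation by parts show that $(\alpha_j/\beta_j)$ is weakly majorized by $(\lambda_j/\lambda_{s+1-j})$.

Applying $\varphi$ preserves weak majorization, so $(\ell_j^2)$ is weakly majorized by $(\gamma_j^2)$. Von Neumann's trace inequality and summation by parts give

$$\|\Psi U_I\|_F^2\le\sum_j\ell_j^2\sigma_j^2\le\Gamma(I)^2.\qquad∎$$

We next bound the number of active constraints, as is done for the Lasso in [19], and apply the classical exchange step of Chebyshev approximation.

**Proposition 5.2.** *Let $U$ be any matrix vanishing outside the rows $S$, and define $\Gamma$, $R$ and $\lambda_*$ as in Theorem 4.2. Suppose that $\lambda_*>0$, $\eta>0$, and $\Gamma(I)+\eta\sqrt{1+\gamma_1(I)^2}\le\|w_{I\setminus S}\|_2$ for every $I$. Then every $H$ satisfies*

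$$\eta\|H\|_F\le\langle U,H\rangle+\|H_{S^c}\|_{2,1,w}+\big(R+\eta/\sqrt{\lambda_*}\big)\|AH\|_F .$$

*Proof.* By increasing the weights slightly and passing to a limit, we may assume that they are positive. Fix $P$ with $\|P\|_F<\eta$, and write $V=A^\top\Lambda+P$ for $\Lambda\in\mathbb R^{M\times T}$.

For $J\supseteq S$ with $|J|\le s$, let $\Lambda^J$ minimize $\|\Lambda\|_F$ subject to

$$V_S=U_S,\qquad\|V_i\|_2\le w_i\quad(i\in J\setminus S).$$

This problem is feasible because $A_J$ is injective. Its minimizer is unique.

For $J=I$, the rows $V_E$ minimize $\langle V_I-P_I,B(V_I-P_I)\rangle$ over a product of balls. Comparison with $V_E=0$ gives

$$\|\Lambda^I\|_F\le R+\eta/\sqrt{\lambda_*}.$$

The optimality conditions are $B_{EI}(V_I-P_I)=-\Delta V_E$ for a nonnegative diagonal matrix $\Delta$. That is, $V_E=\Psi(P_I-U_I)$. Lemma 5.1 yields $\|V_E\|_F<\|w_E\|_2$. Some constraint $i\in E$ is therefore slack, and convexity gives $\Lambda^I=\Lambda^{I\setminus\{i\}}$.

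Now choose $I$ to maximize $\|\Lambda^I\|_F$, and take such an $i$. For $j\notin I$ put $I'=(I\setminus\{i\})\cup\{j\}$. The matrix $\Lambda^{I'}$ is feasible for $I\setminus\{i\}$, and its norm is at most that of $\Lambda^I$. By uniqueness, $\Lambda^{I'}=\Lambda^I$.

Thus $\Lambda^I$ satisfies all the constraints $\|V_j\|_2\le w_j$, $j\notin S$. Consequently

$$\langle P,H\rangle=\langle V,H\rangle-\langle\Lambda^I,AH\rangle\le\langle U,H\rangle+\|H_{S^c}\|_{2,1,w}+\|\Lambda^I\|_F\|AH\|_F .$$

Take the supremum over $P$. ∎

We record a special case. Suppose that $\gamma_1(I)\le\gamma$ and $\lambda_s(I)\ge\lambda>0$ for all sets of size $s$. Let $1\le|Q|<s$ and $\tau\ge0$, and assume that

$$\eta=\frac{\sqrt{s-|Q|}-\gamma\tau}{\sqrt{1+\gamma^2}}>0.$$

Apply the proposition with $T=1$, unit weights, $S=Q$ and $U=-\tau h_Q/\|h_Q\|_2$, taking $U=0$ if $h_Q=0$. For every vector $h$ we obtain

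$$\eta\|h\|_2+\tau\|h_Q\|_2\le\|h_{Q^c}\|_1+\lambda^{-1/2}(\tau+\eta)\|Ah\|_2.\tag{V.3}$$

### B. Proofs of Theorem 4.2 and Remark 4.2

Let $H=\widehat X-X$, so that $\|AH\|_F\le2\varepsilon$. We have $\|X+H\|_{2,1,w}\le\|X\|_{2,1,w}$. The subgradient inequality on $S$ and the triangle inequality on $S^c$ give

$$\langle U,H\rangle+\|H_{S^c}\|_{2,1,w}\le2\|X_{S^c}\|_{2,1,w}.\tag{V.4}$$

Proposition 5.2 now proves Theorem 4.2. ∎

For Remark 4.2, note that the vector $\sum_l(v_l-v_{l-1})\mathbf 1_{S_l\cup F_l}$ equals $w$ on $S$ and $1-w$ on $S^c$. Hence

$$\|w_S\|_2^2+\|(1-w)_{S^c}\|_2^2\le K\kappa^2.$$

We also have $\|w_E\|_2\ge\sqrt{aK}-\|(1-w)_{S^c}\|_2$ and $\Gamma\le\gamma_1\|w_S\|_2$. By Cauchy–Schwarz,

$$\frac{\|w_E\|_2-\Gamma}{\sqrt{1+\gamma_1^2}}\ge\sqrt{\frac{aK}{1+\gamma_1^2}}-\kappa\sqrt K .$$

The norm of the positive semidefinite matrix $A_I^\top A_I-\lambda_s\mathrm{Id}$ is at most the sum of the norms of its two diagonal blocks. Thus $\lambda_1+\lambda_s\le2(1+\delta_{aK})$, and

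$$\frac1{1+\gamma_1^2}=\frac{4\lambda_1\lambda_s}{(\lambda_1+\lambda_s)^2}\ge\frac{2\lambda_s}{\lambda_1+\lambda_s}\ge\frac{1-\delta_s}{1+\delta_{aK}}.$$

So $\eta\ge\mathcal D\sqrt{aK/(1+\delta_{aK})}>0$. The stated constants follow from this and from $R\le\kappa\sqrt{K/(1-\delta_s)}$. ∎

### C. Proof of Theorem 4.1

Let $g$ be a standard Gaussian vector in $\mathbb R^T$, and write $\mathbb E'=\sqrt{\pi/2}\,\mathbb E$. For every $H$,

$$\mathbb E'\|Hg\|_1=\|H\|_{2,1},\qquad\|H\|_F\le\mathbb E'\|Hg\|_2\le\sqrt{\pi/2}\,\|H\|_F.\tag{V.5}$$

The inequalities are instances of Jensen's inequality. Averaging over directions was used in [10] to compare null space properties. The constants $b_r$ come from the rank-constrained little Grothendieck inequality [20].

**Lemma 5.3.** *Suppose that $W$ vanishes outside the rows $J$, that $\|W\|_F\le\nu$, and that $\|W\|_{op}\le\nu/\sqrt r$ for an integer $r\ge1$. Then*

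$$|\langle W,H\rangle|\le\nu\, b_r^{-1/2}\,\mathbb E'\|H_Jg\|_2 .$$

*Proof.* Take $\nu=1$ and a singular value decomposition $W=\sum_j\sigma_jx_jy_j^\top$ with $\sigma_j>0$. The numbers $\pi_j=r\sigma_j^2$ lie in $(0,1]$ and sum to at most $r$. The polytope of vectors in the unit cube with sum at most $r$ has $0/1$ vertices. So there is a random set $\Pi$, independent of $g$, with $|\Pi|\le r$ and $\mathbb P(j\in\Pi)=\pi_j$.

Put $g_j=\langle y_j,g\rangle$. Let $\chi$ be the length of the vector formed by $(g_j)_{j\in\Pi}$ and $r-|\Pi|$ further independent standard Gaussians. Define

$$\phi(g)=\sum_j\pi_j^{-1/2}\,\mathbb E\big[\mathbf 1_{j\in\Pi}\,g_j/\chi\ \big|\ g\big]\,x_j .$$

By Cauchy–Schwarz,

$$\|\phi(g)\|_2^2\le\sum_j\mathbb E\big[\mathbf 1_{j\in\Pi}\,g_j^2/\chi^2\ \big|\ g\big]\le1.$$

By symmetry, $\mathbb E[(g_j/\chi)\,g\mid\Pi]=(\mathbb E\chi_r/r)\,y_j$ for $j\in\Pi$. Hence $\mathbb E'[\phi(g)g^\top]=\sqrt{b_r}\,W$. Since $\phi(g)$ is supported on $J$, taking the inner product with $H$ proves the lemma. ∎

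Let $H=\widehat X-X$ and $h=Hg$. Let $Q=Q(g)$ index the $D$ largest entries of $h$ in absolute value. Lemma 5.3, (V.5) and Cauchy–Schwarz give, at each level,

$$\begin{aligned}|\langle\Omega_{S_l},H\rangle|+\|H_{F_l}\|_{2,1}&\le\mathbb E'\Big[\sqrt{|S_l|/b_{r_l}}\,\|h_{S_l}\|_2+\sqrt{|F_l|}\,\|h_{F_l}\|_2\Big]\\&\le\sqrt{|S_l|/b_{r_l}+|F_l|}\;\mathbb E'\|h_Q\|_2 .\end{aligned}$$

Multiply by $v_l-v_{l-1}$ and sum over $l$. The corresponding sum of the $\Omega_{S_l}$ is $U$, and that of the $\mathbf 1_{F_l}$ is $(1-w)_{S^c}$. With $\tau=\kappa_X\sqrt K$, inequality (V.4) therefore yields

$$\mathbb E'\|h_{Q^c}\|_1\le\|H_{S^c}\|_{2,1}\le\tau\,\mathbb E'\|h_Q\|_2+2\|X_{S^c}\|_{2,1,w}.$$

The first inequality uses $D\ge K$.

Apply (V.3) with $\gamma=\delta_s/\sqrt{1-\delta_s^2}$ and $\lambda=1-\delta_s$. Its $\eta$ is the $\eta$ of Theorem 4.1, which is positive by hypothesis. After taking $\mathbb E'$, the terms in $\|h_Q\|_2$ cancel. By (V.5),

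$$\eta\|H\|_F\le2\|X_{S^c}\|_{2,1,w}+\sqrt{\frac{\pi}{2(1-\delta_s)}}\,(\tau+\eta)\,2\varepsilon.\qquad∎$$

### D. Proof of Theorem 4.3(a)

Project the measurements onto the orthogonal complement of the range of $A_{\widehat S}$. The remaining $n$ columns form a Gaussian matrix with $M-|\widehat S|$ rows. In this subsection and the next, $A$ denotes that matrix and $M$ its number of rows. We scale its entries to have variance $1/M$.

Additional rows only shrink the kernel. We may thus take $M=\lceil(1+\xi)M_*\rceil$ in (a) and $M=\lfloor(1-\xi)M_*\rfloor$ in (b). Put

$$L=\log(n/k),\qquad c=L/\log r.$$

Then $M=o(kL)$ and $M=o(n)$. The letter $C$ denotes constants that may depend on $\xi$. We use the following known facts.

- **(G1)** A function of $A$ that is $1$-Lipschitz in the Frobenius norm deviates from its mean by $t$, in a given direction, with probability at most $e^{-Mt^2/2}$. The same bound holds for the event that $A$ is at distance at least $t$ from a fixed set of probability at least $1/2$ [15].
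- **(G2)** Gordon's inequality states that $\sqrt M\,\mathbb E\min_{\mathcal T}\|Ah\|_2\ge\sqrt{M-1}-\mathbb E\max_{\mathcal T}\langle g,h\rangle$ for a closed subset $\mathcal T$ of the unit sphere. For $|I|=s\le M$, the singular values of $A_I$ lie within $\sqrt{s/M}+t$ of $1$ with probability at least $1-2e^{-Mt^2/2}$ [21, Ch. 9].
- **(G3)** If $2\le s\le M/2$, then $\mathbb P(\lambda_s(I)\le u^2)\le(2eu)^{M-s+1}$ [22, proof of Lemma 4.1].
- **(G4)** Given $\epsilon>0$, vectors $u_i\in\mathbb R^{M+1}$ and numbers $d_i\ge0$, there are $d_i''\ge0$, at most $C_\epsilon M$ of them nonzero, with $\sum d_iu_iu_i^\top\preceq\sum d_i''u_iu_i^\top\preceq(1+\epsilon)\sum d_iu_iu_i^\top$ [23].
- **(G5)** If $|E|\ge2M$, then with probability tending to one every $y$ equals $A_Ef$ for some $f$ with $\|f\|_1\le C\sqrt{M/\log(e|E|/M)}\,\|y\|_2$ [21, Ch. 11].

**Extreme eigenvalues.** Let $m=\lceil\xi k/4\rceil$, $s=k+m$ and $\ell=(1+\xi/2)kL$. Then $\binom ns e^{-\ell}\to0$. By (G2) and (G3), with probability tending to one, all sets of size $s$ satisfy

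$$\lambda_1(I)\le\big(2+\sqrt{2\ell/M}\big)^2,\qquad\lambda_s(I)\ge(2e)^{-2}e^{-2\ell/(M-s)}.$$

Since $M-s\ge2(1+\xi)ck$, we have

$$\frac{2\ell}{M-s}\le\frac{1+\xi/2}{1+\xi}\log r.$$

Hence, eventually,

$$\gamma_1(I)^2\le r^{1-\xi/5}\quad\text{for all }I.\tag{V.6}$$

For $X\in\mathcal X(k,r)$, let $S$ be a set of size $k$ containing its row support outside $\widehat S$. Then $\|U\|_F^2\le k$ and $\sigma_1^2\le k/r$. Passing to subsequences leaves two cases.

**Case 1: $c\to\infty$.** Here $s/M\to0$. Fix a small $\epsilon>0$. By (G2), the matrices with all singular values within $\epsilon$ of $1$ have probability at least $1/2$.

By (G1) and a union bound, every $A_I$ lies within squared Frobenius distance $2\ell/M=O(\log r)$ of such a matrix. Mirsky's inequality for singular values shows that all but $q=O(\log r)$ singular values of $A_I$ lie within $2\epsilon$ of $1$.

For $\epsilon$ small enough, $\gamma_j^2\le\xi/8$ whenever $j>q$. Therefore

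$$\Gamma(I)^2\le q\,r^{-\xi/5}k+\xi k/8<m,$$

and Theorem 4.2 applies.

**Case 2: $c$ is bounded.** Now $M=O(k)$ and $L=O(\log r)$, with constants depending on the bound for $c$. By (V.3) and (V.6),

$$\|h_S\|_2^2\le\frac{r^{1-\xi/5}}{m}\,\|h_{S^c}\|_1^2\qquad(h\in\ker A,\ |S|=k).\tag{V.7}$$

Since $M\ge4(1+\xi)k$, we can fix $\epsilon\in(0,1/3)$ such that $\rho=(1+\epsilon)\sqrt k$ satisfies

$$\sqrt k+(1+\epsilon)\rho\le(1-2\epsilon)\sqrt M.$$

For $d\ge0$ on $S^c$, define the cone

$$\mathcal K(S,d)=\Big\{h:\ \sum_{i\notin S}h_i^2/d_i\le\rho^2\|h_S\|_2^2\Big\},$$

where $h_i=0$ is required when $d_i=0$.

*Claim.* For some $q=O(\log r)$, with probability tending to one, no set $\ker A\cap\mathcal K(S,d)$ with $|S|=k$ and $\sum d_i=1$ contains a $q$-dimensional subspace.

First fix $S$ and a vector $d'$ with $\sum d_i'\le(1+\epsilon)^2$. By Cauchy–Schwarz, the unit vectors of $\mathcal K(S,d')$ satisfy

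$$\mathbb E\max\langle g,h\rangle\le\sqrt k+(1+\epsilon)\rho.$$

By (G1) and (G2), the matrices $A'$ with $\|A'h\|_2\ge\epsilon\|h\|_2$ on this cone have probability at least $1/2$. If the cone contains a $q$-dimensional subspace of $\ker A$, then $\|A-A'\|_F^2\ge q\epsilon^2$ for each such $A'$. By (G1), this event has probability at most $e^{-Mq\epsilon^2/2}$.

Let $p=\lceil C_\epsilon M/\epsilon\rceil$, and restrict the entries of $d'$ to multiples of $1/p$. There are at most $\binom nk\binom{n+2p}{2p}=e^{O(kL)}$ pairs $(S,d')$. A suitable $q=O(\log r)$ therefore excludes all of them at once.

For general $d$, apply (G4) to the vectors $(a_i,1)$, where $a_i$ is column $i$ of $A$. Round the resulting coefficients up to multiples of $1/p$. This gives one of the vectors $d'$ above, with

$$\Sigma'=\sum d_i'a_ia_i^\top\ \succeq\ \Sigma=\sum d_ia_ia_i^\top.$$

The least value of $\sum_{i\notin S} h_i^2/d_i$ subject to $A_{S^c}h_{S^c}=y$ is $\sup_z(2\langle y,z\rangle-z^\top\Sigma z)$. It does not increase when $d$ is replaced by $d'$, and the minimizer is linear in $y$.

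Replacing $h_{S^c}$ by the $d'$-minimizer for $y=-A_Sh_S$ thus maps any subspace of $\ker A\cap\mathcal K(S,d)$ linearly into $\ker A\cap\mathcal K(S,d')$. The map is injective, because nonzero vectors of the cone have $h_S\ne0$. This proves the claim.

Now let $AH=0$ with $H\ne0$. By (V.7) we may normalize $\|H_{S^c}\|_{2,1}=1$. Put $d_i=\|H_i\|_2$ for $i\notin S$, and let $\Theta$ have rows $H_i/\sqrt{d_i}$ for $d_i>0$. Then $\|\Theta\|_F=1$ and $\|H_{S^c}v\|_1\le\|\Theta v\|_2$ for every $v$.

By (V.7), we can write $H_S=\Phi\Theta$, where $\Phi$ vanishes on the orthogonal complement of the range of $\Theta$ and $\|\Phi\|_{op}^2\le r^{1-\xi/5}/m$. By the claim, the $q$-th singular value of $\Phi$ is less than $1/\rho$. Hence

$$\langle U,H\rangle^2\le\|\Phi^\top U_S\|_F^2\le\frac{q\,r^{-\xi/5}k}{m}+\frac1{(1+\epsilon)^2}<1 .$$

It follows that $\|X+H\|_{2,1}\ge\|X\|_{2,1}+\langle U,H\rangle+1>\|X\|_{2,1}$. ∎

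### E. Proof of Theorem 4.3(b)

We construct a signal and a strict descent direction in the kernel of the projected matrix, using only the first $2r$ columns of each. Give the signal the row $e_{2r+1}^\top$ at each index of $\widehat S$. Extend the direction on $\widehat S$ so that it lies in the original kernel. These added rows do not affect the directional derivative, whatever their weights.

Let $E$ consist of the $\lfloor n/2\rfloor$ indices of smallest weight outside $\widehat S$. The signal will vanish on $E$. We again pass to subsequences, and all estimates hold with probability tending to one.

**Case 1: $c\le3/2$, so $M_*=4k$.** Fix a set $S$ of size $k$ disjoint from $E$. By the Marchenko–Pastur law and $r=o(k)$, the $2r$ smallest singular values of $A_S$ are at most $1-\sqrt{k/M}+o(1)$.

Their right singular subspace is uniformly distributed. We may therefore realize it as the column space of a $k\times2r$ standard Gaussian matrix $H_S$. Then

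$$\|H_S\|_F\sim\sqrt{2rk},\qquad\|H_S\|_{2,1}\sim k\sqrt{2r}.$$

The normalized rows of $H_S$ are independent and uniform on the sphere. Their squared operator norm is $(1+o(1))k/(2r)$ [15, Thm. 4.6.1]. So the signal with $X_S=H_S$ belongs to $\mathcal X(k,r)$.

Set $H_E=-A_E^\dagger A_SH_S$, so that $AH=0$. Applying (G2) to the transpose gives $\|A_E^\dagger\|_{op}\le(1+o(1))\sqrt{M/|E|}$. Thus

$$\|H_E\|_{2,1}\le\sqrt{|E|}\,\|H_E\|_F\le(1+o(1))(\sqrt M-\sqrt k)\sqrt{2rk}<\|H_S\|_{2,1},$$

because $M\le4(1-\xi)k$. The weights on $S$ are positive and at least those on $E$. Hence $-H$ is a strict descent direction.

**Case 2: $c>3/2$.** Put $k_1=\lfloor k/r\rfloor$, $k_2=(r-1)k_1\sim k$ and $p=\lfloor n/(4k)\rfloor$. Outside $E$, choose a set $J$ of $k_1$ indices and $k_2$ further disjoint groups of $p$ indices each. Let $y=A\mathbf 1_J/\|A\mathbf 1_J\|_2$ and $x=r^{-1/2}$.

*Claim.* Some $z$ with one nonzero entry in each group satisfies $\|Az-y\|_2\le4x$.

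Assume the claim. By (G5), there is an $f$ supported on $E$ with $Af=Az-y$ and

$$\|f\|_1\le Cx\sqrt{M/L}=o\big(\sqrt{k/r}\big).$$

The vector $h=\mathbf 1_J/\|A\mathbf 1_J\|_2-z+f$ lies in $\ker A$, and $\|h_J\|_1\sim\sqrt{k/r}$.

Let $X$ have rows $e_1^\top$ on $J$. On the support of $z$, use each of $e_2^\top,\dots,e_r^\top$ exactly $k_1$ times. Then $X\in\mathcal X(k,r)$. Its directional derivative along $-he_1^\top$ is

$$-\sum_{i\in J}w_i|h_i|+\sum_{i\in E}w_i|f_i|<0.$$

It remains to prove the claim. We use a second moment argument, as for sparse regression codes [24], followed by concentration, as in [25]. Condition on $y$, which is independent of the columns in the groups.

Draw $z$ by choosing one index uniformly from each group. Give these indices the amplitudes $\zeta/\|\zeta\|_2$, where $\zeta$ is uniform on $[1,2]^{k_2}$. Each amplitude lies between $1/(2\sqrt{k_2})$ and $2/\sqrt{k_2}$. Let

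$$\mathcal Z=\mathbb P_z(\|Az-y\|_2\le x).$$

Since $Az\sim\mathcal N(0,\mathrm{Id}/M)$, a volume estimate gives $P_0:=\mathbb E\mathcal Z\ge(x/C)^M$.

For independent copies $z,z'$, put $\theta=\langle z,z'\rangle\ge0$ and $\tau=\|z-z'\|_2$. Let $\mathcal R$ be the probability over $A$ that both $Az$ and $Az'$ lie within $x$ of $y$, divided by $P_0^2$. Thus $\mathbb E\mathcal Z^2/P_0^2=\mathbb E\mathcal R$. Comparing the joint Gaussian density with the product of its marginals, on vectors of length at most $2$, gives

$$\mathcal R\le\min\big\{(1-\theta^2)^{-M/2}e^{4\theta M},\ 1/P_0\big\}\le\Big(\frac C{\max(\tau,x)}\Big)^M.\tag{V.8}$$

Let $j\sim\operatorname{Bin}(k_2,1/p)$ count the groups in which $z$ and $z'$ use the same index. The amplitude bounds give

$$\theta\le4j/k_2,\qquad\tau^2\ge(k_2-j)/(2k_2).$$

On the event $\tau^2>\xi/4$, (V.8) gives $\mathcal R\le e^{C\theta M}$. The contribution of this event to $\mathbb E\mathcal R$ is at most

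$$\exp\big(k_2e^{CM/k}/p\big)\le e^{k/r},$$

since $M/k=o(L)$, $\log p\sim L=c\log r$ and $c>3/2$.

On the event $\tau^2\le\xi/4$ we have $j\ge(1-\xi/2)k_2$. This has probability at most $2^{k_2}p^{-(1-\xi/2)k_2}$. The distance $\tau'$ between the two amplitude vectors is independent of $j$ and is at most $\tau$.

If $\tau'\le t\le1$, then $\zeta'$ lies in a union of at most $2/t$ balls of radius $3t\sqrt{k_2}$, centered on the ray through $\zeta$. Hence $\mathbb P(\tau'\le t)\le C^{k_2}t^{k_2-1}$. Summing (V.8) over dyadic ranges of $\tau'$ bounds the contribution of this event by

$$C^Mp^{-(1-\xi/2)k_2}\,x^{-(M-k_2+1)}\le\exp\big((-\xi/2+o(1))kL\big)\le1 .$$

Here we used $M-k_2+1\le2(1-\xi)ck$.

By Cauchy–Schwarz, $\mathbb P(\mathcal Z>0)\ge(1+e^{k/r})^{-1}\ge e^{-2k/r}$. The function $G(A)=\min_z\|Az-y\|_2$, with $z$ ranging over the vectors just described, is $1$-Lipschitz. Fact (G1) first gives

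$$\mathbb EG\le x+\sqrt{4k/(rM)}\le3x,$$

and then $\mathbb P(G>4x)\le e^{-M/(2r)}\to0$. This proves the claim and the theorem. ∎

### F. The Examples of Remark 4.4

**Example 1.** Let $X\ne0$ be supported on $S$, let $m=s-K$, and fix $\theta>1$. Choose $\delta\in(0,1)$ with $\delta^2/(1-\delta^2)=\theta m/\sigma_1^2$. Take $n=N-K\ge m(1+\delta)/\delta$, and put $d=n/(n-m)\le1+\delta$.

Let $x,v$ be top left and right singular vectors of $U$. Define

$$Ax=\sqrt{1-\delta^2}\,x,\qquad A\mathbf 1_{S^c}=\frac{n\delta}{\sqrt m}\,x,$$

and let $A$ act as $\sqrt d\,\mathrm{Id}$ on the orthogonal complement of these two vectors.

On the span of $x$ and $\mathbf 1_{I\setminus S}$, the matrix $A_I^\top A_I$ has trace $2$ and determinant $1-\delta^2$. Its eigenvalues there are $1\pm\delta$, and all its other eigenvalues equal $d$. Hence $\Gamma(I)^2=\theta m$ for every $I$.

The null vector

$$h=x-\frac{\sqrt{m(1-\delta^2)}}{n\delta}\,\mathbf 1_{S^c}$$

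has $\|h_{S^c}\|_1=\sigma_1/\sqrt\theta<\sigma_1$. So $-hv^\top$ is a strict descent direction at $X$.

**Example 2.** Let $X_S$ contain each of $e_1^\top,\dots,e_r^\top$ exactly $K/r$ times, and let $X_{S^c}=0$. Put $s=tK\ge K$ and $n=N-K=Cs$, with $C$ a large absolute constant.

By (G2) and a union bound, some $n\times r$ matrix $W$ has norm at most $2\sqrt n$ and keeps its least singular value above $\sqrt n/2$ after any $s$ rows are deleted. Set

$$H_S=X_S,\qquad H_{S^c}=\frac{K}{3n\sqrt r}\,W.$$

For unit $v$ and $|J|\le s$, we have $\|Hv\|_2^2\le2K/r$ and $\|(Hv)_{J^c}\|_2^2\ge K^2/(36nr)$. The projection $A$ onto the orthogonal complement of the range of $H$ therefore has $\delta_s\le1-1/(72Ct)$. Yet $A(X-H)=AX$ and $\|X-H\|_{2,1}\le2K/3<\|X\|_{2,1}$. ∎

## VI. Conclusion

Weighted $\ell_{2,1}$ minimization recovers signals with well-spread rows under conditions that are insufficient for a single vector. The gain is a bounded factor under the ordinary restricted isometry property, and it can be unbounded under the spectral condition. For Gaussian matrices we determined the noiseless threshold in the regime of Theorem 4.3. We leave open the best replacement for $b_r$, the gain at orders $s\le D$, and the Gaussian threshold for fixed $r$.

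## References

[1] N. Durgin, R. Grotheer, C. Huang, S. Li, A. Ma, D. Needell, and J. Qin, "Jointly sparse signal recovery with prior info," *Asilomar Conf. Signals, Systems, and Computers*, 2019.

[2] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] R. Zhang and S. Li, "A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[4] R. Y. Zhang, "Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO," arXiv:2608.29018, 2026.

[5] M. P. Friedlander, H. Mansour, R. Saab, and Ö. Yilmaz, "Recovering compressively sampled signals using partial support information," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[6] D. Needell, R. Saab, and T. Woolf, "Weighted $\ell_1$-minimization for sparse recovery under arbitrary prior information," *Inf. Inference*, vol. 6, 2017.

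[7] W. Chen and H. Ge, "Recovery of signals by a weighted $\ell_2/\ell_1$ minimization under arbitrary prior support information," arXiv:1706.09615, 2017.

[8] H. Ge, W. Chen, and M. K. Ng, "On recovery of sparse signals with prior support information via weighted $\ell_p$-minimization," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[9] E. van den Berg and M. P. Friedlander, "Joint-sparse recovery from multiple measurements," arXiv:0904.2051, 2009.

[10] M.-J. Lai and Y. Liu, "The null space property for sparse recovery from multiple measurement vectors," *Appl. Comput. Harmon. Anal.*, vol. 30, 2011.

[11] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[12] G. Obozinski, M. J. Wainwright, and M. I. Jordan, "Support union recovery in high-dimensional multivariate regression," *Ann. Statist.*, vol. 39, 2011.

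[13] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[14] A. Petrosyan, K. Pieper, and H. Tran, "Orthogonally weighted $\ell_{2,1}$ regularization for rank-aware joint sparse recovery: algorithm and analysis," arXiv:2311.12282, 2023.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[16] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, 2010.

[17] P. Bloomfield and G. S. Watson, "The inefficiency of least squares," *Biometrika*, vol. 62, 1975; C. G. Khatri and C. R. Rao, "Some extensions of the Kantorovich inequality and statistical applications," *J. Multivariate Anal.*, vol. 11, 1981.

[18] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[19] C.-H. Zhang and J. Huang, "The sparsity and bias of the Lasso selection in high-dimensional linear regression," *Ann. Statist.*, vol. 36, 2008.

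[20] J. Briët, F. M. de Oliveira Filho, and F. Vallentin, "The positive semidefinite Grothendieck problem with rank constraint," *ICALP*, 2010.

[21] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[22] Z. Chen and J. J. Dongarra, "Condition numbers of Gaussian random matrices," *SIAM J. Matrix Anal. Appl.*, vol. 27, 2005.

[23] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[24] R. Venkataramanan, A. Joseph, and S. Tatikonda, "Lossy compression via sparse linear regression: performance under minimum-distance encoding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[25] A. M. Frieze, "On the independence number of random graphs," *Discrete Math.*, vol. 81, 1990.
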